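\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[comma,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A One-Step Proof of the Error Bound for Localized Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Chen, Peng and Liu that, under the Dobrushin condition, a marginal of a graphical model is determined up to an exponentially small error by the parameters near the query node. We choose the test function that best separates the two models, after a penalty for each variable it depends on. One averaging step shows that this function depends on no variable near the query node, and the bound follows. The proof uses no coupling, no sequence of updates and no matrix inverse. It gives the error $c^r$ for Dobrushin coefficient $c$ and radius $r$, which is stronger than the original statement. With other penalty weights, it also proves Dobrushin's comparison theorem on finite graphs.
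\end{abstract}

\section{Introduction}
A graphical model describes a joint distribution through interactions along the edges of a graph. When the graph is huge and only one marginal is wanted, it is natural to discard everything far from the query node. \citet[Theorem~2]{CPL} justified this by showing that, under the Dobrushin condition, a region of radius $O(\ln(1/\varepsilon))$ gives accuracy $\varepsilon$.

Their derivation rests on two imported results. Dobrushin's comparison theorem bounds the error in terms of the series $D=\sum_{m\geqslant0}C^m$, where $C$ is the interaction matrix. A second lemma shows that the entries of $D$ decay with distance. Almost all of the work lies inside these two results.

In this note, we prove the theorem without either of them. We maximize a penalized difference of expectations over test functions, and compare the maximizer with its average over one variable. Apart from a two-line estimate for this average, we need only that a continuous function on a cube attains its maximum.

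\paragraph{Related Work}
The earlier proofs of such bounds that we know are of two kinds. \emph{Coupling proofs} \citep{Dob,DS,Weitz} construct a joint law for the two models; a short version is in \citet[Section~5]{Cha}. They couple the conditional laws optimally, check that joint resampling preserves both marginals, derive inequalities between the disagreement probabilities, and propagate these across the graph. \emph{Test function proofs} \citep{Fol,Geo,FV,RvH} apply an oscillation estimate along a sequence of updates and control the limit. The concise recent treatment of \citet[Section~3]{CLW} does so by solving the Poisson equation of the Gibbs sampler. This route leads to $D$, whose decay must then be estimated.

We borrow from both kinds. Lemma~\ref{lem} is the classical estimate behind the second, often called the dusting lemma. Exponential weights go back to \citet{Gross} and \citet{Fol}. Improving an optimizer by a local change is the surgery idea of \citet{DS}, who apply it to couplings; our argument is a dual form of it. The bound $c^r$ also follows from the coupling proofs, and we do not claim it as new. Our contribution is the penalized maximization, which we have not seen elsewhere. It needs no joint law, no update schedule and no convergence argument, and it leaves no system of inequalities to solve. Unlike several of the works above, we treat only finite graphs, which is the setting of \citet{CPL}.

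\section{Background on Graphical Models}
Let $G=(I,E)$ be a finite graph with graph distance $d$, and let $S$ be a finite set of states. A graphical model on $G$ is a distribution
$$\mu(x)\propto\exp\Big(\sum_{\langle j\,k\rangle\in E}\theta_{jk}(x_j,x_k)+\sum_{j\in I}\theta_j(x_j)\Big),\qquad x\in S^I.$$
The Ising model has $S=\{-1,+1\}$, $\theta_{jk}=J_{jk}x_jx_k$ and $\theta_j=h_jx_j$. We write $\mu(g)$ for the expectation of a function $g$, and $\mu_j(\cdot|x)$ for the conditional law of variable $j$ when all other variables are as in $x$. This law involves only the neighbors of $j$, the parameter $\theta_j$ and the parameters of the edges at $j$. For any other distribution $\nu$ on $S^I$ we define $\nu_j$ in the same way, putting $\nu_j=\mu_j$ where the conditioning event has probability zero.

For distributions $p,q$ on a finite set, let $\|p-q\|=\sum_s|p(s)-q(s)|$. Subtracting from a function $h$ the midpoint of its range shows that
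\begin{equation}\label{tv}
|p(h)-q(h)|\leqslant\tfrac12\|p-q\|\,(\max h-\min h)\leqslant \max h-\min h.
\end{equation}

\section{Local Averaging and Correlation Decay}
The interaction matrix of $\mu$ and its Dobrushin coefficient are
$$C_{jk}=\tfrac12\max_{x=y\text{ off }k}\|\mu_j(\cdot|x)-\mu_j(\cdot|y)\|,\qquad c=\max_{j}\sum_kC_{jk}.$$
This is the normalization with which \citet{CPL} compute $C$ in their appendix. We have $C_{jk}=0$ unless $j$ and $k$ are adjacent. The Dobrushin condition is $c<1$.

For $g:S^I\to\mathbb R$, define its oscillation at node $k$ and its average over node $j$ by
$$\delta_k(g)=\max_{x=y\text{ off }k}|g(x)-g(y)|,\qquad P_jg(x)=\sum_{s\in S}\mu_j(s|x)\,g(x_{\neg j},s).$$
The operator $P_j$ maps $[0,1]$-valued functions to $[0,1]$-valued functions. As a conditional expectation, it satisfies $\mu(P_jg)=\mu(g)$, and also $\nu(P_jg)=\nu(g)$ whenever $\nu_j=\mu_j$.

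Given weights $w_k\geqslant0$, we define the \emph{penalty} and the \emph{score} of $g$ as
$$L(g)=\sum_{k\in I}w_k\,\delta_k(g),\qquad F(g)=|\mu(g)-\nu(g)|-L(g).$$

\begin{lemma}[Dusting lemma]\label{lem}
For every function $g$ and every node $j$,
$$L(P_jg)\leqslant L(g)-\big(w_j-(Cw)_j\big)\,\delta_j(g).$$
\end{lemma}

In words, averaging removes the dependence on $x_j$ and passes at most a fraction $C_{jk}$ of it to each neighbor $k$. This lemma and all the results below are proved in the appendix.

\section{The Distance-based Bound}

\begin{theorem}\label{main}
Let $\mu$ be a graphical model with $c<1$, let $i$ be a node, and let $r\geqslant1$ be an integer. Let $\nu$ be any distribution on $S^I$ such that $\nu_j=\mu_j$ whenever $d(i,j)<r$. Then, for every $A\subseteq S$,
$$|\mu(x_i\in A)-\nu(x_i\in A)|\leqslant c^r.$$
\end{theorem}

The proof uses weights that increase geometrically away from $i$ and equal $1$ from distance $r$ on. A function of maximal score cannot depend on a nearby variable, because averaging over it would lower the penalty and change neither expectation. The distant variables carry weight $1$, which is too much for a positive score. So no function has a positive score, and for the indicator of $\{x_i\in A\}$ this gives the bound.

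We now recover the theorem of \citet{CPL}. For a region $\alpha\subseteq I$, let $\partial\alpha$ be the set of nodes of $\alpha$ with a neighbor outside $\alpha$, and let $\mathring\alpha=\alpha\setminus\partial\alpha$.

\begin{corollary}[Theorem 2 of Chen, Peng and Liu]\label{cpl}
Let $\mu$ and $\nu$ be graphical models on $G$ with the same parameters on the edges within $\alpha$ and on the nodes of $\mathring\alpha$. Assume that $\mu$ has $c<1$. Let $i\in\mathring\alpha$ and $\varepsilon>0$, and suppose that
\begin{equation}\label{radius}
d(i,\partial\alpha)\geqslant\frac{\ln\frac{t}{2\varepsilon(t-1)(1-c)}}{\ln\frac{1+(t-1)c}{tc}}\quad\text{for some }t>1.
\end{equation}
Then $\max_{s\in S}|\mu(x_i=s)-\nu(x_i=s)|\leqslant\varepsilon/2$.
\end{corollary}

The original conclusion has $\varepsilon$ in place of $\varepsilon/2$. The original statement leaves the condition $i\in\mathring\alpha$ implicit. For $i\in\alpha$ and $0<c<1$, it follows from \eqref{radius} whenever $\varepsilon\leqslant1/2$, since the right side is then positive. For larger $\varepsilon$ it cannot be omitted, as a two-node example in the appendix shows.

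\section{The Localized Bound}
The greedy algorithm of \citet{CPL} is guided by a second bound, which comes directly from the comparison theorem. A different choice of weights in $F$ proves that theorem as well. Nothing in this section is needed for Theorem~\ref{main} or Corollary~\ref{cpl}.

\begin{theorem}[Comparison theorem; \citealp{Dob,Fol}]\label{comp}
Let $\mu$ have $c<1$ and let $\nu$ be any distribution on $S^I$. Put $D=\sum_{m\geqslant0}C^m$ and $b_j=\frac12\max_x\|\mu_j(\cdot|x)-\nu_j(\cdot|x)\|$. Then every function $f$ satisfies
$$|\mu(f)-\nu(f)|\leqslant\sum_{k\in I}(Db)_k\,\delta_k(f).$$
\end{theorem}

\begin{corollary}[Corollary 2 of Chen, Peng and Liu]\label{local}
Suppose in addition that $x_\alpha$ and $x_{I\setminus\alpha}$ are independent under $\mu$, and that $\mu_j=\nu_j$ for $j\in\mathring\alpha$. Then $D_{\alpha\alpha}=(\mathrm{Id}-C_{\alpha\alpha})^{-1}$, and for $i\in\alpha$,
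$$\max_{s\in S}|\mu(x_i=s)-\nu(x_i=s)|\leqslant\sum_{j\in\partial\alpha}D_{ij}b_j.$$
\end{corollary}

Here $\mu$ is the localized model and $\nu$ is the original one, so the Dobrushin condition is required only of the approximation.

\section{Conclusion}
Both error bounds for localized inference follow from averaging an extremal test function over one variable. Geometric weights give the distance-based bound directly, and weights that solve a linear system give the comparison theorem and the localized bound.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem}}
\begin{proof}
Clearly $\delta_j(P_jg)=0$. If $x$ and $y$ differ only at $k\neq j$, then
$$P_jg(x)-P_jg(y)=\sum_s\mu_j(s|x)\big[g(x_{\neg j},s)-g(y_{\neg j},s)\big]+\sum_s\big[\mu_j(s|x)-\mu_j(s|y)\big]g(y_{\neg j},s).$$
Applying \eqref{tv} to the second sum gives $\delta_k(P_jg)\leqslant\delta_k(g)+C_{jk}\delta_j(g)$. Multiply by $w_k$ and sum over $k\neq j$.
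\end{proof}

\subsection*{Proof of Theorem \ref{main}}
\begin{proof}
Fix $\lambda\in(c,1)$ and put $w_k=\lambda^{\max\{r-d(i,k),\,0\}}$. The weights of adjacent nodes differ by a factor of at most $1/\lambda$, so $(Cw)_j\leqslant(c/\lambda)w_j<w_j$ for every $j$. Let $g$ maximize the continuous function $F$ over the cube of all functions $S^I\to[0,1]$.

If $d(i,j)<r$, then $P_jg$ lies in the cube and has the same expectations as $g$ under $\mu$ and $\nu$. By Lemma~\ref{lem}, it has a strictly smaller penalty unless $\delta_j(g)=0$. Maximality therefore forces $\delta_j(g)=0$.

All other nodes have weight $1$. Changing coordinates one at a time, we get
$$L(g)=\sum_k\delta_k(g)\geqslant\max g-\min g\geqslant|\mu(g)-\nu(g)|.$$
Hence $F\leqslant0$ on the whole cube. For $f=\mathbb I[x_i\in A]$ this reads $|\mu(f)-\nu(f)|\leqslant L(f)\leqslant w_i=\lambda^r$. Let $\lambda\downarrow c$.
\end{proof}

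\subsection*{Proof of Corollary \ref{cpl}}
\begin{proof}
Let $r=d(i,\partial\alpha)\geqslant1$. A path from $i$ can leave $\mathring\alpha$ only by stepping onto $\partial\alpha$. So every $j$ with $d(i,j)<r$ lies in $\mathring\alpha$, and has $\nu_j=\mu_j$. If $c=0$ or $r=\infty$, Theorem~\ref{main} shows that the error is zero. Otherwise it bounds the error by $c^r$.

Put $u=(1+(t-1)c)/t\in(c,1)$, so that $1-u=(t-1)(1-c)/t$. Condition \eqref{radius} says that $(u/c)^r\geqslant1/(2\varepsilon(1-u))$. Therefore
\[c^r\leqslant2\varepsilon(1-u)u^r\leqslant2\varepsilon(1-u)u\leqslant\varepsilon/2.\qedhere\]
\end{proof}

\subsection*{Proof of Theorem \ref{comp}}
\begin{proof}
Fix $\eta>0$ and put $w=D(b+\eta\mathbf 1)\geqslant0$, so that $w_j-(Cw)_j=b_j+\eta$. Let $g$ again maximize $F$ over the cube. Define $Q_j$ as $P_j$, with $\nu_j$ in place of $\mu_j$. By \eqref{tv},
$$|\nu(P_jg)-\nu(g)|=|\nu(P_jg-Q_jg)|\leqslant b_j\delta_j(g).$$
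Since $\mu(P_jg)=\mu(g)$, Lemma~\ref{lem} gives $F(P_jg)\geqslant F(g)+\eta\,\delta_j(g)$ for every $j$. So $g$ is constant, and $F\leqslant F(g)=0$ on the cube. After shifting and scaling $f$ into the cube, we obtain $|\mu(f)-\nu(f)|\leqslant\sum_kw_k\delta_k(f)$. Let $\eta\downarrow0$.
\end{proof}

\subsection*{Proof of Corollary \ref{local}}
\begin{proof}
By independence, $C$ is block diagonal with blocks $\alpha$ and $I\setminus\alpha$, and hence so is $D$. Also $b_j=0$ for $j\in\mathring\alpha$. Apply Theorem~\ref{comp} to $f=\mathbb I[x_i=s]$.
\end{proof}

\subsection*{Query Nodes on the Boundary}
Take an Ising model on a single edge $\langle1\,2\rangle$, with $\alpha=\partial\alpha=\{1\}$ and $i=1$. Let $J_{12}=J$ with $\tanh J=1/10$, and let $h_2=0$. Let $h_1=h$ under $\mu$ and $h_1=-h$ under $\nu$, where $\tanh h=9/10$. Then
$$C_{21}=\tanh J=\tfrac1{10},\qquad C_{12}=\tfrac12\big(\tanh(h+J)-\tanh(h-J)\big)=\tfrac12\big(\tfrac{100}{109}-\tfrac{80}{91}\big)<\tfrac1{10},$$
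so $c=1/10$. With $t=3$ and $\varepsilon=5/6$, both sides of \eqref{radius} are zero. However, $|\mu(x_1=1)-\nu(x_1=1)|=\tanh h=9/10>\varepsilon$. The condition $i\in\mathring\alpha$ is therefore needed even for the original conclusion.

\end{document}
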